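\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\trans}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\class}{class}
\DeclareMathOperator{\level}{level}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\loss}{loss}

\title{Planning with Submodular Objectives Below the Logarithmic Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
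We consider tabular Markov decision processes with $n$ state-action pairs and horizon $H$, in which a trajectory is scored by a monotone submodular function. For every integer $b\ge2$ we give a policy that runs in time $n^{O(b^2)}$ and is within a factor $O(1+\log H/\log b)$ of the best history-dependent policy. Thus, for every fixed $\varepsilon>0$, ratio $\varepsilon\log H+O(1)$ takes polynomial time, and ratio $O(\log H/\log\log H)$ takes time $n^{O(\log^{\varepsilon}H)}$. An unconditional value-oracle lower bound shows that the latter ratio is optimal among quasi-polynomial algorithms. More generally, the best ratio in time $n^k$ is $\Theta(\log H/\log k)$ whenever $\log^\varepsilon H\le k\le H$. Earlier sublogarithmic guarantees required deterministic transitions and an exponent larger than $\log H$.
\end{abstract}

\section{Introduction}
Dynamic programming solves a Markov decision process (MDP) because two histories that end in the same state face the same future rewards. This fails when rewards have diminishing returns. Consider a drone surveying a forest in gusty wind. The worth of its next photograph depends on what it has already seen, and the wind prevents it from fixing a route in advance. A plan must respond to the whole history, and there are exponentially many histories.

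Wang et al.~\cite{wang} modeled such tasks as MDPs whose objective is a monotone submodular function of the trajectory. Their main theorem gives a polynomial-time policy that earns a $(1-1/e-o(1))^2/H$ fraction of the optimum. Later work brought the ratio down to $O(\log H)$, in quasi-polynomial time for general MDPs~\cite{rz} and in polynomial time for deterministic ones~\cite{bn}. We ask how far below $\log H$ the ratio can go, and how much time this requires.

\paragraph{Our Contributions.}
Theorem~\ref{thm:main} gives ratio $170(1+\log_bH)$ in time $n^{O(b^2)}$, for arbitrary stochastic transitions and every integer $b\ge2$. Theorem~\ref{thm:lower} shows that $n^k$ oracle calls cannot give a ratio better than $\Omega(\log H/\log(2k\log H))$. For every fixed $\varepsilon>0$ we obtain the following.
\begin{itemize}
\item Ratio $\varepsilon\log H+170$ is achievable in polynomial time. An exponent that grows with $H$, however slowly, gives ratio $o(\log H)$.
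\item Ratio $O(\log H/\log\log H)$ is achievable in time $n^{O(\log^\varepsilon H)}$. No quasi-polynomial algorithm improves it by more than a constant factor.
\item For $\log^\varepsilon H\le k\le H$ and large $H$, the best ratio in time $n^k$ is $\Theta(\log H/\log k)$.
\end{itemize}
To our knowledge the upper bounds are new even for deterministic transitions; see Table~\ref{tab:results}. We do not obtain ratio $o(\log H)$ within a single polynomial time bound.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline
Reference & Transitions & Ratio & Time\\
\hline
Wang et al.~\cite{wang} & stochastic & $O(H)$ & $n^{O(1)}$\\
Rohwedder and Zenklusen~\cite{rz} & stochastic & $O(H^\varepsilon)$ & $n^{O(1/\varepsilon)}$\\
Rohwedder and Zenklusen~\cite{rz} & stochastic & $O(\log H)$ & $n^{O(\log H)}$\\
Belgi and Nutov~\cite{bn} & deterministic & $O(\log H)$ & $n^{O(1)}$\\
Chekuri and P\'al~\cite{cp} & deterministic & $O(\log H/\log\log H)$ & $n^{O(\log^{1+\varepsilon}H)}$\\
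\hline
This paper & stochastic & $\varepsilon\log H+O(1)$ & $n^{O_\varepsilon(1)}$\\
This paper & stochastic & $O(\log H/\log\log H)$ & $n^{O(\log^{\varepsilon}H)}$\\
\hline
\end{tabular}
\caption{Guarantees for submodular MDPs. The constant $\varepsilon>0$ is arbitrary.}
\label{tab:results}
\end{table}

\subsection{Related Work}
\paragraph{Submodular MDPs.}
Prajapat et al.~\cite{prajapat} gave conditional hardness results, and they and De Santi et al.~\cite{desanti} gave guarantees that depend on curvature. The closest work on stochastic transitions is that of Rohwedder and Zenklusen~\cite{rz}, who round a Sherali--Adams type relaxation. Our policy plans by simulation and uses no relaxation.

\paragraph{Submodular Orienteering.}
With deterministic transitions, planning is submodular orienteering in a layered graph. Chekuri and P\'al~\cite{cp} introduced recursive greedy and observed that a recursion of higher arity improves its ratio. Ghuge and Nagarajan~\cite{gn} obtained a similar result for trees. The base $b$ in our algorithm plays the role of that arity, but the depth of the recursion no longer appears in the exponent. In polynomial time, Rohwedder~\cite{roh} obtained a subpolynomial ratio. Belgi and Nutov~\cite{bn} obtained a logarithmic one by adapting the history exchanges of Hajiaghayi and Yun~\cite{hy}. From these last two papers we take the idea that two histories can share work at a price determined by what follows their longest common prefix. Their search replaces one history by another, which an agent facing random transitions cannot do.

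\paragraph{Hardness of Approximation.}
Conditional lower bounds for orienteering come from Group Steiner Tree~\cite{hk,gll,cp}. Our unconditional bound combines the recursive structure of Halperin and Krauthgamer~\cite{hk} with a hidden optimum, in the style of symmetry-gap arguments~\cite{vondrak}.

\paragraph{Other Related Work.}
We use several classical tools. Optimistic backups along simulated trajectories come from real-time dynamic programming~\cite{rtdp}. Splitting, Russian roulette and importance sampling are standard in Monte Carlo simulation~\cite{kh}. Following a tagged particle that always survives is the spine construction~\cite{lpp}, also used in conditional sequential Monte Carlo~\cite{adh}. Our stacks borrow from the logarithmic method~\cite{bs} and from exponential histograms~\cite{dgim}.

\section{Preliminaries}
\paragraph{Notations.}
Logarithms are binary unless a base is shown. A \emph{word} is a sequence of state-action pairs. We write $|w|$ for its length, $we$ for its extension by the pair $e$, and $w\wedge w'$ for the longest common prefix of two words. A set function is applied to a word through its set of pairs.

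\begin{definition}[Monotone Submodular Function]
A function $f:2^\Omega\to\mathbb R_+$ is \emph{monotone submodular} if $f(X\cup Z)-f(X)\ge f(Y\cup Z)-f(Y)\ge0$ for all $X\subseteq Y\subseteq\Omega$ and $Z\subseteq\Omega$.
\end{definition}

\subsection{Episodic Planning with Submodular Objectives}
We use the model of~\cite{wang}. The state space $\states$ is divided into layers $\states_1,\dots,\states_H$, and the agent starts at $s_1\in\states_1$. Action $a\in\actions$ in state $s$ leads to a state $s'$ of the next layer with known probability $\trans(s'\mid s,a)$. After $H$ actions the process enters a terminal state. The trajectory $\tau$ is a word of length $H$, and it earns $f(\tau)$. Here $f$ is monotone submodular on $\states\times\actions$ and is given by a value oracle.

A policy may be randomized and may depend on the history. We write $f(\pi)$ for the expected value of a policy $\pi$, and put $\opt=\max_\pi f(\pi)$. Let $n=|\states||\actions|$, so that $n\ge H$, and assume $n\ge2$. An oracle call or a draw from an explicit rational distribution counts as one operation. We suppress factors polynomial in the bit length of the transition probabilities and oracle answers.

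We assume $f(\emptyset)=0$, since adding a nonnegative constant only improves a ratio. Let $W$ be the optimal value function for the additive rewards $f(\{e\})$. It is zero at the terminal state, and
\begin{equation}\label{eq:W}
W(s)=\max_a\Big[f(\{(s,a)\})+\sum_{s'}\trans(s'\mid s,a)W(s')\Big].
\end{equation}
As in~\cite{wang}, the inequality $f(\tau)\ge\frac1H\sum_{e\in\tau}f(\{e\})$ gives $W(s_1)\le H\cdot\opt$. We assume $W(s_1)>0$, as otherwise every policy is optimal.

\section{Optimistic Simulation for Submodular MDPs}
We first explain how histories share upper bounds. We then organize the simulations that improve these bounds, and finally turn the simulation into a policy. All proofs are in the appendix.

\subsection{Sharing Upper Bounds}
Let $V(w,s)$ be the largest value of $\E[f(w\cup\tau)-f(w)]$, where $\tau$ is generated by a policy started at $s$. The algorithm keeps a growing list of \emph{records} $(w',s,u)$, initially empty. The list defines
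\[
U(w,s)=\min\Big\{W(s),\ \min_{\text{records }(w',s,u)}\big[u+f(w')-f(w\wedge w')\big]\Big\}.
\]
A \emph{backup} at $(w,s)$ inserts the record $(w,s,u)$, where
\begin{equation}\label{eq:backup}
u=\max_{a\in\actions,\ e=(s,a)}\Big[f(we)-f(w)+\sum_{s'}\trans(s'\mid s,a)\,U(we,s')\Big].
\end{equation}

\begin{lemma}\label{lem:bounds}
At all times $0\le V(w,s)\le U(w,s)\le W(s)$. If $c$ is a prefix of $w$, then
\[
U(w,s)\le U(c,s)\le U(w,s)+f(w)-f(c).
\]
\end{lemma}

Suppose that the agent always takes a maximizing action in~\eqref{eq:backup}. Its expected shortfall from $\opt$ is at most the expected total amount by which $U$ falls at its current position while it waits there. A fall is cheap if many other simulated histories have reached the same state with a long common prefix. By Lemma~\ref{lem:bounds}, they share whatever any of them discovers, up to the reward collected after that prefix. We arrange for this to be the usual situation.

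\subsection{Efficient Implementation}
Fix an integer $b\ge2$. Put $K=1+\lfloor\log_bH\rfloor$ and $D=5bK$. Let $\gamma$ be the least integer with $\gamma\ge2$ and $\gamma^K\ge144\cdot2^D|\states|H^3$, and put
\[
\beta=14\gamma^2,\qquad M=36H|\states|\beta^{2K+D},\qquad T=36MH^2 .
\]

\paragraph{Anchors and particles.}
An \emph{anchor} $J$ marks a shared prefix. It has a word $c(J)$, integers $\class(J)$ and $\level(J)$, and a parent anchor whose word is a proper prefix of $c(J)$. We put $\rank(J)=\class(J)+\level(J)$. The \emph{root} is a special anchor with the empty word, no parent and rank $2K$. The \emph{stack} of $J$ is the chain from the root at the bottom to $J$ at the top, and $\dep(J)$ is the number of its non-root anchors. The \emph{capacity} of $J$ is
\[
\capa(J)=\beta^{\rank(J)+D-\dep(J)} .
\]
These data do not change once $J$ has been constructed. Separately constructed anchors are distinct even if their data agree.

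A \emph{particle} $x$ has a word $w_x$, a current state $s_x$, and a stack whose top anchor has word $w_x$. Every anchor has a \emph{pool} of waiting particles, initially empty. The anchor $J$ is \emph{full at $s$} if its pool holds at least $\capa(J)$ particles with state $s$.

\begin{definition}[Active Anchor]
The \emph{gap} of a non-root anchor $J$ with parent $Y$ is the real interval $(f(c(Y)),f(c(J))]$. The \emph{age} of an anchor $J$ in the stack of a particle $x$ is $f(w_x)-f(c(J))$. The anchor is \emph{active} for $x$ if it is the root, or if for some $i\in\mathbb Z$ its age is at most $2^{i+1}$ and its gap contains an integer multiple of $2^i$.
\end{definition}

\paragraph{Stack operations.}
To \emph{settle} a new anchor $J$ on a stack, place it on top and apply the following rules until neither applies. Removing an anchor only means leaving it out of the stack of $J$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
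\item If the anchor $Y$ directly below $J$ is not the root and has smaller class or smaller rank than $J$, remove $Y$ and replace $\level(J)$ by $\max\{\level(J),\level(Y)\}$.
\item If the $b-1$ anchors directly below $J$ are non-root anchors with the same class and rank as $J$, remove them and increase $\level(J)$ by one.
\end{enumerate}
To \emph{push} a word, settle a new anchor that has this word, class $0$ and level $0$.

To \emph{lift} a particle $x$ at an active non-root anchor $I$, we rebuild its stack in two stages. First, make a copy $I'$ of $I$ with class larger by $2$, and settle it on the stack of the parent of $I$. Second, place on $I'$, in their original order, copies of the anchors that were above $I$. The copy of such an anchor $J$ keeps its word and level, and has class
\begin{equation}\label{eq:lift}
\class(J)+1-\lfloor\sigma/8\rfloor .
\end{equation}
Here $\sigma$ counts the anchors strictly between $I$ and $J$ that were active for $x$. Classes and ranks may become negative. Particles lifted together at $I$ share $I'$. Two of them share the copy of $J$ exactly when both carried $J$ and the same anchors of the stack of $J$ were active for both.

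\begin{figure}[t]
\begin{framed}
Create $M$ \emph{initial} particles with the empty word, state $s_1$ and the root as their stack. Call \textsc{Run} on the root and these particles. Just before a $(T+1)$-st call of \textsc{Step}, discard all remaining particles and halt.

\medskip
\textsc{Run}$(I,X)$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item \emph{Open} $I$. Call \textsc{Step}, in turn, on each particle of $X$ whose top anchor is $I$. Partition the others by the anchor $J$ directly above $I$, and call \textsc{Run}$(J,X_J)$ on each part $X_J$ in turn.
\item \emph{Close} $I$. If $I$ is the root or $\class(I)\ge K$, \emph{discard} its pool. Otherwise, if its pool is nonempty, call \textsc{Flush}$(I)$.
\end{enumerate}

\medskip
\textsc{Step}$(x)$, where $w=w_x$ and $s=s_x$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Perform a backup at $(w,s)$, and let $e=(s,a)$ attain the maximum in~\eqref{eq:backup}. Push $we$ on the stack of $x$, and let $J$ be the new top.
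\item Draw at most one state, choosing $s'$ with probability $\dfrac{\trans(s'\mid s,a)\,W(s')}{W(s)\,\capa(J)}$. If none is drawn, return. Otherwise create $\capa(J)$ offspring of $x$ with word $we$, state $s'$ and top anchor $J$.
\item If some anchor strictly below $J$ is active for the offspring and not full at $s'$, put them all in the pool of the lowest such anchor. Otherwise call \textsc{Run} on $J$ and the offspring.
\end{enumerate}

\medskip
\textsc{Flush}$(I)$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Compute the lifts at $I$ of the particles in its pool. Put $A=2\gamma^2\capa(I')/\capa(I)$.
\item Toss one coin that succeeds with probability $1/A$. On success, give each pooled particle $A$ offspring with the same word and state and the lifted stack, and call \textsc{Run} on $I'$ and all these offspring.
\end{enumerate}
\end{framed}
\caption{Optimistic simulation. Ties and orders are resolved by a fixed rule.}
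\label{fig:alg}
\end{figure}

\paragraph{The simulation.}
Figure~\ref{fig:alg} gives the algorithm. A particle waits when too few others have reached its state with a shared prefix. The particles in one pool then die or multiply together. Roughly, the class counts how often a group has been multiplied in this way. The level is a position in a base-$b$ counter, which keeps the stacks short. Both are $O(K)$, and this is the source of the ratio.

\begin{lemma}\label{lem:stack}
Ranks do not increase from the bottom of a stack to its top. Every anchor has rank at most $2K$ and depth at most $D$. A settled anchor has larger rank than each anchor it removed. The numbers $\capa(J)$ in \textsc{Step} and $A$ in \textsc{Flush} are positive integers.
\end{lemma}

By this lemma and~\eqref{eq:W}, the probabilities in \textsc{Step} sum to at most one. Every particle has $W(s_x)>0$. A particle is \emph{alive} from its creation until it is \emph{consumed}, which happens at the draw in its \textsc{Step}, at the coin in its \textsc{Flush}, or when it is discarded.

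\subsection{Recovering a Policy}
The policy $\pi_b$ runs the simulation with one \emph{tagged} particle, chosen uniformly among the initial ones. It makes two changes.
\begin{itemize}
\item When the tagged particle is stepped, the agent plays $a$ in the real environment. The observed next state replaces the draw of $s'$.
\item When a pool containing the tagged particle is flushed, the coin is forced to succeed.
\end{itemize}
In both cases the tag passes to a uniformly random offspring of the tagged particle. If that particle is discarded, or the agent reaches a state with $W=0$, the simulation ends and any remaining actions are arbitrary. The agent never uses a real transition before observing it, so $\pi_b$ is a randomized history-dependent policy.

We write $\E$ for expectation in the unmodified simulation and $\Et$ for expectation under $\pi_b$. A \emph{lineage} is a sequence $x_0,\dots,x_L$ in which $x_0$ is initial and each later particle is an offspring of the previous one. The tagged particles form a lineage.

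\begin{lemma}\label{lem:spine}
Suppose $\xi(x)\ge0$ is determined by the simulation up to the consumption of $x$, excluding any random outcome drawn at that moment. Then
\[
\Et\sum_{x\text{ tagged}}\xi(x)=\frac{W(s_1)}M\;\E\sum_x\frac{\xi(x)}{W(s_x)} .
\]
\end{lemma}

Let $U^-(x)$ and $U^+(x)$ be the values of $U(w_x,s_x)$ when $x$ is created and consumed. Let $x$ be non-initial, and put $\loss(x)=U^-(x)-U^+(x)\ge0$. On creation, $x$ is either put in the pool of an anchor or passed to \textsc{Run} with an anchor. We call this anchor its \emph{host}. If the host is not the root, the \emph{guard} of $x$ is the highest active anchor strictly below the host, and the \emph{charge} $\kappa(x)$ is the age of the guard. If the host is the root, put $\kappa(x)=f(w_x)$. Initial particles have zero loss and zero charge.

The next three lemmas bound losses by charges, charges by reward, and the number of discarded particles.

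\begin{lemma}\label{lem:loss}
Fix a state $s$, and let $N_s$ be the number of discarded particles with that state. In every run of the unmodified simulation,
\[
\sum_{x:\,s_x=s}\loss(x)\le3\sum_{x:\,s_x=s}\kappa(x)+2W(s)N_s .
\]
\end{lemma}

\begin{lemma}\label{lem:charge}
Every lineage $x_0,\dots,x_L$ satisfies $\sum_i\kappa(x_i)\le(18K+10)f(w_{x_L})$.
\end{lemma}

\begin{lemma}\label{lem:discard}
The number $N$ of discarded particles satisfies $\E N\le M/(6H)$.
\end{lemma}

Combining them gives our main result.

\begin{theorem}\label{thm:main}
For every submodular MDP and every integer $b\ge2$, the policy $\pi_b$ uses time $n^{O(b^2)}$ in an episode and satisfies
\[
f(\pi_b)\ge\frac{\opt}{170\,(1+\lfloor\log_bH\rfloor)} .
\]
The constant in the exponent is absolute.
\end{theorem}

The last two rows of Table~\ref{tab:results} follow by taking $b=\lceil2^{170/\varepsilon}\rceil$ and $b=2+\lfloor\log^{\varepsilon/2}H\rfloor$.

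\subsection{A Special Case}
In Group Steiner Tree we are given an undirected graph with nonnegative edge costs, a root, and $g\ge2$ groups of vertices. We seek a cheapest tree that contains the root and meets every group. Ratio $O(\log^2g)$ is known in polynomial time~\cite{bn}. Ratio $O(\log^2g/\log\log g)$ is known with exponent $O(\log^{1+\varepsilon}g)$ in the running time~\cite{cp,gn}. The deterministic case of Theorem~\ref{thm:main} reduces this exponent to $O(\log^\varepsilon g)$.

\begin{corollary}\label{cor:gst}
On inputs of size $\nu$, Group Steiner Tree has a randomized $O((1+\log_bg)\log g)$-approximation that runs in time $\nu^{O(b^2)}$ and succeeds with probability at least $1/2$.
\end{corollary}

\section{A Lower Bound}
The following bound places no restriction on computation. It counts all oracle calls, whether they are made before or during the episode.

\begin{theorem}\label{thm:lower}
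There is an absolute constant $c>0$ with the following property. Let $H\ge2$ and $k\ge1$. Every randomized algorithm that makes at most $n^k$ oracle calls on instances of horizon $H$ has approximation ratio at least
\[
c\,\frac{\log H}{\log(2k\log H)} .
\]
This holds even for deterministic transitions and $n\le H^6$.
\end{theorem}

If $\log^\varepsilon H\le k\le H$ and $H$ is large, the bound is $\Omega_\varepsilon(\log H/\log k)$. Theorem~\ref{thm:main} matches it in time $n^k$ when $b$ is a small constant multiple of $\sqrt k$.

\section{Conclusion}
We have determined, up to constant factors, the best ratio for planning with a submodular objective in time $n^k$, for $\log^\varepsilon H\le k\le H$. Random transitions make no difference in this range. For constant $k$ our bounds differ by a factor of order $\log\log H$, and it remains open whether one polynomial-time algorithm achieves ratio $o(\log H)$. Our exponents are large, so a practical version would need further ideas.

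\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:bounds}}
\begin{proof}
Monotonicity and submodularity give $0\le V(w,s)\le W(s)$. For $c=w\wedge w'$ and any $\tau$,
\[
f(w\cup\tau)-f(w)\le f(c\cup\tau)-f(c)\le\big[f(w'\c up\tau)-f(w')\big]+f(w')-f(c).
\]
Hence $V\le U$ as long as every record $(w',s,u)$ has $u\ge V(w',s)$. A backup preserves this condition, because $V$ satisfies the Bellman equation obtained from~\eqref{eq:backup} by putting $V$ in place of $U$.

Now let $c$ be any prefix of $w$. Either $c\wedge w'=w\wedge w'$, or $c\wedge w'=c$. In both cases $0\le f(w\wedge w')-f(c\wedge w')\le f(w)-f(c)$. Applying this to each record gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stack}}
\begin{proof}
Settling never lowers the rank of $J$. After rule (a), $J$ has larger rank than $Y$: either it already did, or it now has larger class and at least the same level. Rule (b) also makes its rank exceed those of the removed anchors.

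We prove by induction that the non-root anchors of every stack have these properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Classes and ranks do not increase going up.
\item At most $b-1$ anchors have any given pair of class and rank.
\item If $J$ has parent $Y$, then $|c(J)|-|c(Y)|\ge b^{\level(J)}$.
\end{enumerate}
Both settling rules preserve (iii). When neither applies, (i) and (ii) hold for the stack of the settled anchor. This handles a push and the first stage of a lift.

In the second stage, the increments in~\eqref{eq:lift} are at most $1$ and do not increase going up. The class and rank of $I'$ exceed those of $I$ by at least $2$. So (i) holds, and no anchor above $I'$ shares its class. Two copies above $I'$ have equal class and rank only if their originals did, which gives (ii). Their words and levels are unchanged, which gives (iii).

By (iii), levels are at most $K-1$. Lifts occur only at anchors of class below $K$, so classes are at most $K+1$ and ranks at most $2K$. Just after a push the top has class $0$ and nonnegative rank. All classes in that stack then lie in $[0,K+1]$, and all ranks in $[0,2K]$. By (i) at most $3K+2$ distinct pairs occur, so by (ii) the depth is at most $(b-1)(3K+2)\le D$. A lift does not increase depth.

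Thus a pushed anchor has a capacity that is a nonnegative power of $\beta$. So is $\capa(I')/\capa(I)$, since $I'$ has larger rank and no larger depth than $I$.
\end{proof}

\subsection{Two Auxiliary Lemmas}
\begin{lemma}\label{lem:active}
Let $Y$ be an anchor of age $d$ in the stack of a particle $x$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Some active anchor at or below $Y$ has age at most $3d$.
\item The $8j$-th active anchor above $Y$, if it exists, has age at most $4^{-j}d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=f(w_x)$, and call $f(c(J))$ the position of $J$.

(i) Suppose $d=0$. The lowest anchor with position $t$ is the root or has a nonempty gap, so it is active. Suppose $d>0$, and choose $i$ with $d\le2^i<2d$. Let $y\ge0$ be the largest multiple of $2^i$ not exceeding $t-d$. Let $G$ be the lowest anchor with position at least $y$. It lies at or below $Y$, and it is the root or its gap contains $y$. Its age is at most $d+2^i\le\min\{3d,2^{i+1}\}$, so it is active.

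(ii) Consider the active non-root anchors with age in $(2^i,2^{i+1}]$. Their gaps are disjoint, and each contains a multiple of $2^i$. Except for the lowest one, these gaps lie in the open interval $(t-2^{i+1},t-2^i)$, which contains at most one such multiple. So there are at most two of these anchors. Hence at most six active non-root anchors have age in $(d/4,d]$. This proves the case $j=1$, and the rest follows by induction.
\end{proof}

\begin{lemma}\label{lem:crowd}
The host of an alive non-initial particle is open, and so are all its ancestors. For any open anchor $G$ and state $s$, at most $\capa(G)/2$ alive particles with state $s$ are hosted by strict descendants of $G$.
\end{lemma}
Here we treat the creation of particles and the opening of the anchor they are passed to as simultaneous. We do the same for the closing of an anchor and the consumption of its pool. No record is inserted in between.
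\begin{proof}
Each anchor is opened at most once, and anchors close in the reverse order of their opening. We claim that when an anchor opens, every anchor of its stack is open and has larger rank than its other open siblings. This holds for the root.

Suppose $J$ is opened from the call \textsc{Run}$(I,X)$, either directly or through \textsc{Step} or \textsc{Flush}. Just before this, the open anchors are those that were open just after $I$ opened, except that $I$ is closed in the case of \textsc{Flush}. The stack of $J$ is an initial part of the stack of $I$ followed by $J$, and in the case of \textsc{Flush} it omits $I$. If $J$ is a child of $I$, it has no open sibling, because parents open before their children. Otherwise $J$ has replaced the anchor at its depth in the stack of $I$. It has larger rank than that anchor, by Lemma~\ref{lem:stack} or, if that anchor is $I$ and $J=I'$, by the definition of a lift. The claim follows by induction.

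A particle is consumed no later than the closing of its host, so the first assertion holds. The claim also shows that the open children of an anchor have distinct ranks. By Lemma~\ref{lem:stack}, their capacities are therefore distinct powers of $\beta$, each smaller than the capacity of their parent. An open descendant of $G$ with capacity $\beta^{-j}\capa(G)$ is thus determined by a composition of $j$. There are at most $2^{j-1}$ such descendants.

The pool of an anchor $J$ holds fewer than $2\capa(J)$ particles at any state. Indeed, it accepts particles only while it is not full, and each arriving group has size at most $\capa(J)$. The call of \textsc{Run} on a non-root anchor $J$ receives $\capa(J)$ particles if it comes from \textsc{Step}. If it comes from \textsc{Flush}$(I)$, it receives at most $2A\capa(I)=4\gamma^2\capa(J)$ particles at each state. So $J$ hosts at most $6\gamma^2\capa(J)$ particles at $s$. The total over the open strict descendants of $G$ is at most
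\[
6\gamma^2\capa(G)\sum_{j\ge1}2^{j-1}\beta^{-j}=\frac{6\gamma^2}{\beta-2}\capa(G)\le\frac12\capa(G).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spine}}
\begin{proof}
Let $\omega$ be a partial run, described without the tag, and let $x$ be alive at its end. We claim that
\begin{equation}\label{eq:spine}
\widetilde\Pr[\omega,\ x\text{ is tagged}]=\Pr[\omega]\cdot\frac{W(s_1)}{M\,W(s_x)} .
\end{equation}
This holds initially. An operation that does not consume $x$ has the same law on both sides.

Suppose $x$ is stepped from $s$, and consider a specified offspring at $s'$. Passing to this offspring multiplies the left side by $\trans(s'\mid s,a)/\capa(J)$. It multiplies $\Pr[\omega]$ by the same number times $W(s')/W(s)$, and the last factor by $W(s)/W(s')$. If instead $x$ is flushed, passing to a specified offspring multiplies both sides by $1/A$. This proves~\eqref{eq:spine}.

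Now multiply~\eqref{eq:spine} by $\xi(x)$, and sum over all pairs $(\omega,x)$ such that $x$ is about to be consumed at the end of $\omega$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}
\begin{proof}
All particles in this proof are non-initial and have state $s$. For an anchor $G$ and a period $Q$ of the run, let $\Delta_G(Q)$ be the decrease of $U(c(G),s)$ during $Q$. If $G$ is in the stack of $x$, Lemma~\ref{lem:bounds} shows that the decrease of $U(w_x,s)$ during $Q$ differs from $\Delta_G(Q)$ by at most the age of $G$.

We first note that the guard of $x$ is full at $s$ when $x$ is created. For an offspring of \textsc{Step}, this follows from line~3. Let $x$ be an offspring of \textsc{Flush}$(I)$. Its guard lay strictly below $I$ and was active for its parent particle, so it was already full when that particle entered the pool of $I$. A full anchor stays full until it closes.

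Fix an anchor $G$ that guards some particle. Let $Q_G$ be the period from the moment $G$ becomes full at $s$ until it closes. By Lemma~\ref{lem:crowd}, the lifetime $Q_x$ of each particle guarded by $G$ lies in $Q_G$, and at most $\capa(G)/2$ of these lifetimes contain any one insertion of a record. Therefore
\begin{equation}\label{eq:guard}
\sum_{x\text{ guarded by }G}\big(\loss(x)-\kappa(x)\big)\le\sum_{x\text{ guarded by }G}\Delta_G(Q_x)\le\frac12\capa(G)\,\Delta_G(Q_G).
\end{equation}
At least $\capa(G)$ particles $y$ wait in the pool of $G$ throughout $Q_G$. For each of them the age of $G$ is at most $\kappa(y)$, so $\Delta_G(Q_G)\le\loss(y)+\kappa(y)$. The right side of~\eqref{eq:guard} is thus at most
\[
\frac12\sum_{y\text{ in the pool of }G}\big(\loss(y)+\kappa(y)\big).
\]

Let $\Lambda$ and $C$ be the total loss and charge at $s$. Each particle lies in at most one pool. A particle without a guard is in the pool of the root, so it is discarded, and its loss is at most $W(s)$. Summing over $G$ gives
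\[
\Lambda\le W(s)N_s+C+\tfrac12(\Lambda+C),
\]
which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:charge}}
\begin{proof}
Write $\lambda(J)$ for the length of the gap of $J$. For a particle $x$, put
\[
\Phi(x)=\sum_J\lambda(J)\big(\rank(J)+1\big),
\]
where the sum is over the non-root anchors of its stack. The gaps partition $(0,f(w_x)]$, so $\Phi(x)\le(2K+1)f(w_x)$. Also $\Phi(x_0)=0$. We bound the increase of $\Phi$ from a particle to its offspring.

\emph{A step.} Let $d$ be the length of the gap of the pushed anchor, which is also the age of its parent. This gap consists of the newly earned reward and the gaps of the removed anchors. The new rank is nonnegative and exceeds the removed ranks. Hence $\Phi$ increases by at least $d$. If the offspring is passed directly to \textsc{Run}, its charge is at most $3d$ by Lemma~\ref{lem:active}(i).

\emph{A flush of $I$.} Let $d$ be the age of the parent of $I'$, and let $d_0\le d$ be the age of $I$. On the gap of $I'$, which has length $d-d_0$, the rank increases by at least one. The gaps above $I$ have total length $d_0$, and their ranks change according to~\eqref{eq:lift}. The anchors with $\lfloor\sigma/8\rfloor\ge j$ are those above the $8j$-th active anchor above $I$. By Lemma~\ref{lem:active}(ii), their gaps have total length at most $4^{-j}d_0$. Hence $\Phi$ increases by at least
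\[
(d-d_0)+d_0-\sum_{j\ge1}4^{-j}d_0\ge\frac23d .
\]
By Lemma~\ref{lem:active}(i), applied to the parent of $I'$, the pooled particle and its offspring each have charge at most $3d$. Together their charges are at most nine times the increase of $\Phi$.

These cases cover every non-initial particle of the lineage, except $x_L$ if it was placed in a pool. Since $\kappa(x_L)\le f(w_{x_L})$, the total charge is at most $9\Phi(x_L)+f(w_{x_L})\le(18K+10)f(w_{x_L})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:discard}}
\begin{proof}
By~\eqref{eq:W}, the expectation of $W$ at the current state never increases under any policy. Apply Lemma~\ref{lem:spine} with $\xi(x)=W(s_x)$ for stepped particles and $\xi(x)=0$ otherwise. It shows that the expected number of steps is at most $MH$. We bound each of the three sources of discards by $M/(18H)$.

\emph{The root.} Its pool holds at most $2|\states|\beta^{2K+D}=M/(18H)$ particles.

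\emph{The time limit.} By Lemma~\ref{lem:crowd}, at most $M+\frac52|\states|\beta^{2K+D}\le2M$ particles are alive at once. The limit is reached with probability at most $MH/T$. Its expected contribution is at most $2M^2H/T=M/(18H)$.

\emph{Anchors of class at least $K$.} We assign each non-root anchor an integer $m(J)\ge1$. A pushed anchor has $m(J)=D+1$. In a lift at $I$, put $m(I')=m(I)$. For the copy $J'$ of an anchor $J$ above $I$, let $m(J')$ be the number of active anchors in the stack of $J$. This number is the same for all particles that share $J'$.

For every particle that carries $J$, at most $m(J)$ anchors in the stack of $J$ are active. Indeed, extending a word can only make existing anchors inactive. A lift replaces the active anchor $I$ by $I'$, removes some anchors, and preserves all other gaps and ages. In particular, $m(J')\le m(J)$ for each copy $J'$ of $J$. Define
\[
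\chi(J)=2^{m(J)}\gamma^{\class(J)}\capa(J).
\]

Line~1 of \textsc{Flush} \emph{proposes} copies of anchors. A proposed copy $J'$ is \emph{realized} with probability $1/A(J')$, where $A(J')$ is the value of $A$ in that flush. We claim that, in every run and for every non-root anchor $J$,
\begin{equation}\label{eq:kraft}
\sum_{\text{proposed copies }J'\text{ of }J}\frac{\chi(J')}{A(J')}\le\chi(J).
\end{equation}
The flush of $J$ itself, if there is one, contributes exactly $\chi(J)/2$.

Every other copy comes from the flush of a strict ancestor $I$ of $J$. It is determined by $I$ and the set of active anchors in the stack of $J$. That set depends only on the value $f(w_x)$ of the lifted particle and shrinks as this value grows. It is therefore determined by its size $m(J')$. Given the set, the number $\sigma$ in~\eqref{eq:lift} determines $I$, because $I$ is active. So each pair $(m(J'),\sigma)$ occurs for at most one copy.

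Suppose that settling $I'$ removed $q$ anchors, and put $\delta=1-\lfloor\sigma/8\rfloor$. Then $\capa(J')=\beta^{\delta+q}\capa(J)$ and $A(J')\ge2\gamma^2\beta^{2+q}$. Therefore
\[
\frac{\chi(J')}{A(J')\,\chi(J)}\le\frac12\cdot2^{m(J')-m(J)}\,(\gamma\beta)^{-1-\lfloor\sigma/8\rfloor}.
\]
The sum of the right side over all $m(J')\le m(J)$ and $\sigma\ge0$ is at most $8/(\gamma\beta-1)\le1/2$. This proves~\eqref{eq:kraft}.

Call a pushed anchor realized if its step has offspring, and give it generation $0$. A copy has generation one more than its original. Let $Z_j$ be the sum of $\chi$ over the realized anchors of generation $j$. A pushed anchor $J$ is realized with probability at most $1/\capa(J)$, so $\E Z_0\le2^{D+1}MH$. Each coin is tossed after its proposals are fixed, so~\eqref{eq:kraft} gives $\E Z_{j+1}\le\E Z_j$. Along a lineage each flush directly follows a step, so generations are at most $H$. Hence
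\[
\E\sum_jZ_j\le4\cdot2^DMH^2 .
\]
An anchor $J$ of class at least $K$ discards at most $2|\states|\capa(J)\le2|\states|\gamma^{-K}\chi(J)$ particles. The expected total is at most $8\cdot2^D|\states|H^2M\gamma^{-K}\le M/(18H)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $x_0,\dots,x_L$ be the tagged lineage, and put $U^-(x_{L+1})=0$. By Lemma~\ref{lem:bounds}, $\opt\le U^+(x_0)$. Consider how $x_i$ is consumed.
\begin{itemize}[itemsep=0pt]
\item If it is stepped, the new record gives $U^+(x_i)\le u$. By~\eqref{eq:backup}, $u$ equals the marginal reward of the action played plus the conditional expectation of $U^-(x_{i+1})$. Here we use that $U=0$ at states with $W=0$.
\item If it is flushed, $U^+(x_i)=U^-(x_{i+1})$.
\item If it is discarded, $U^+(x_i)\le W(s_{x_i})$.
\end{itemize}
The lineage has at most $2H+1$ members. Summing these relations and taking expectations gives
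\[
\opt\le f(\pi_b)+\Et\sum_i\loss(x_i)+\Et\sum_iW(s_{x_i})\,\mathbf 1[x_i\text{ is discarded}].
\]
By Lemma~\ref{lem:spine}, the last term equals $W(s_1)\E N/M$. Divide the inequality of Lemma~\ref{lem:loss} by $W(s)$, sum over the states with $W(s)>0$, and apply Lemma~\ref{lem:spine} to the losses and the charges. This gives
\[
\Et\sum_i\loss(x_i)\le3\,\Et\sum_i\kappa(x_i)+\frac{2W(s_1)}M\,\E N .
\]
The word $w_{x_L}$ is a prefix of the real trajectory. Lemmas~\ref{lem:charge} and~\ref{lem:discard}, together with $W(s_1)\le H\cdot\opt$, now yield
\[
\opt\le(54K+31)f(\pi_b)+\tfrac12\opt .
\]
Hence $\opt\le(108K+62)f(\pi_b)\le170K\,f(\pi_b)$.

There are at most $T$ steps. There are also at most $T$ flushes, since each nonempty pool was supplied by a step. Each of these operations creates at most $2M$ particles, whose stacks have depth at most $D$. Evaluating $U$ scans at most $T$ records. At positive age, testing activity requires only the least $i$ for which $2^{i+1}$ is at least the age. At age zero it requires only checking that the gap is nonempty. So the running time is polynomial in $T$ and $n$. Finally, $K\log\gamma=O(bK+\log n)$ and $K=O(\log n)$, so
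\[
\log T=O(bK\log\gamma+\log n)=O(b^2\log n).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gst}}
\begin{proof}
We use the covering reduction of~\cite{cp}. Instances of optimum zero are solved by a connectivity test. Otherwise try polynomially many budgets $B$ by doubling, and keep the cheapest feasible result. Consider a budget between the optimum and twice the optimum.

Round shortest-path distances up to multiples of $B/g$. Doubling an optimal tree shows that some walk from the root meets every group with $g$ hops and rounded length at most $3B$. Form a deterministic MDP of horizon $g$ whose state holds the time, the vertex and the rounded length used. An action names the next vertex, and it leaves the agent in place if the length would exceed $3B$. The objective counts the groups met among those not yet covered.

By Theorem~\ref{thm:main}, one episode covers in expectation at least a $1/\alpha$ fraction of the remaining groups, where $\alpha=170(1+\log_bg)$. After $\lceil\alpha\ln(2g)\rceil$ episodes the expected number of remaining groups is at most $1/2$. A spanning tree of the union of the walks costs $O(\alpha B\log g)$.
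\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $q=\lceil20k\log^2H\rceil$ and $\ell=\lfloor\log_qH\rfloor$. Then $\log q\le5\log(2k\log H)$. If $\ell=0$, the claim holds for $c\le1/5$ because every ratio is at least one. Otherwise it suffices to prove a lower bound of $\ell/(6e)$.

\emph{The MDP.} A block of order $0$ is a directed edge. A block of order $j$ consists of $q$ slots in series, and each slot consists of $q^2$ blocks of order $j-1$ in parallel. We call these its children. Take one block of order $\ell$. It is layered, has $q^{3\ell}\le H^3$ edges, and has out-degree at most $q^{2\ell}\le H^2$. Its source-to-sink paths have length $q^\ell\le H$. Pad it with worthless steps to horizon $H$. States are vertices, and actions choose outgoing edges, with repetitions where needed. Thus $n\le2H^5\le H^6$. We define objectives on sets of edges. Evaluating them on the edges chosen by a set of state-action pairs preserves monotonicity and submodularity.

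\emph{The objectives.} Mark the whole block. In each slot of a marked block, mark one child, uniformly and independently. Put $\eta=1/\ell$, and define $\rho$ on $[0,1]$ by
\[
\rho(y)=\begin{cases}e^{-y},&y\le\eta,\\ e^{-\eta}(1+\eta-y),&y\ge\eta.\end{cases}
\]
This function is positive, decreasing and convex. It satisfies $\rho(y)\le e^{-y}$ and $1-\rho(y)\ge e^{-\eta}y$.

For an edge $v$, put $f_v(X)=g_v(X)=\frac12\mathbf 1[v\in X]$. For a larger block $v$, with $u$ ranging over its children, put
\begin{align*}
g_v&=\min\Big\{\frac12,\ 1-\exp\Big(-\frac1q\sum_ug_u\Big)\Big\},\\
f_v&=\min\Big\{\frac12,\ 1-\rho\Big(\frac1q\sum_{u\text{ marked}}f_u\Big)\exp\Big(-\frac1q\sum_{u\text{ unmarked}}g_u\Big)\Big\}.
\end{align*}
The second formula is used only for marked $v$. Let $f$ and $g$ be the functions of the whole block. The objective is $f$, while $g$ does not depend on the marks.

A decreasing convex function of a monotone submodular function is nonincreasing and supermodular. A product of nonnegative, nonincreasing, supermodular functions has the same three properties. Truncating a monotone submodular function at a constant keeps it monotone submodular. By induction, all the $f_v$ and $g_v$ are monotone submodular.

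\emph{The gap.} The path that uses only marked blocks has $f$-value at least $\frac12e^{-\eta\ell}=1/(2e)$. Every path has $g$-value $y_\ell$, where $y_0=1/2$ and $y_j=1-e^{-y_{j-1}}$. Since $1-e^{-y}\le2y/(2+y)$, we have $1/y_j\ge1/y_{j-1}+1/2$. Hence $y_\ell\le2/\ell$.

\emph{Hiding the marks.} Fix a set $X$. Call a marked block of positive order \emph{bad} if its children satisfy
\[
\sum_ug_u(X)\le q\qquad\text{and}\qquad\sum_{u\text{ marked}}g_u(X)>\eta q .
\]
If no block is bad, then $f_v(X)=g_v(X)$ for all marked $v$, by induction on the order. Indeed, if the first inequality fails, both values are $1/2$. If the second fails, the two formulas agree.

Condition on a block being marked, and suppose the first inequality holds. The second sum then has $q$ independent terms in $[0,1]$, and its mean is at most $1/q$. By the Chernoff bound, the block is bad with probability at most
\[
\Big(\frac{e\ell}{q^2}\Big)^{q/\ell}\le2^{-q/\ell}\le H^{-20k},
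\]
where we used $\ell\le\log H$. At most $H$ blocks of positive order are marked. So $\Pr[f(X)\ne g(X)]\le H^{1-20k}$.

Fix the random choices of the algorithm, and run it with oracle $g$. Its queries and its path are at most $2H^{6k}$ sets that do not depend on the marks. With probability at least $1-2H^{1-14k}\ge1-1/H$, the functions $f$ and $g$ agree on all these sets. In that event the algorithm follows the same path with oracle $f$ and earns at most $2/\ell$. Averaged over the marks and the random choices, its value is at most $2/\ell+1/H\le3/\ell$. Some fixed marking therefore gives expected value at most $3/\ell$, while $\opt\ge1/(2e)$.
\end{proof}

\end{document}
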